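# The price of underestimating the Lipschitz constant in smoothing techniques for semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baes and Bürgisser solve semidefinite programs with many constraints by entropy smoothing. In their experiments, they speed the method up by dividing its Lipschitz constant by a factor $\kappa$ between 2 and 256. We study the worst case of this adjustment, keeping their smoothness parameter. Let $\delta$ be the relative accuracy, assume that the width of the instance is bounded, and disregard logarithmic factors. The adjusted scheme terminates within $\delta^{-2}$ iterations for every $\kappa\ge1$, and within $\delta^{-3/2}$ iterations if $\kappa\le4/3$. For every fixed $\kappa>4/3$ and all sufficiently small $\delta$, we construct an instance on which it needs $\delta^{-2}$ iterations. This instance has matrices of size polynomial in $1/\delta$ and quasi-polynomially many constraints. Thus $4/3$ is the exact threshold beyond which the adjustment squares the iteration bound.

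## 1 Introduction

Large semidefinite programs are often solved by first-order methods, which trade accuracy for cheap iterations. The iteration number of Arora and Kale's method [AK07] is quadratic in the inverse of the accuracy. Nesterov's smoothing techniques [Nes05, Nes07] make it linear, and Baes and Bürgisser [BB] use them to solve programs with many constraints to a prescribed relative accuracy $\delta$.

The step length of their scheme is governed by a bound $L_\mu$ on the Lipschitz constant of the smoothed gradient. This bound is pessimistic. In [BB, Table A.2], it is replaced by $L_\mu/\kappa$ for $\kappa=2,4,\dots,256$, and the iteration number on random instances falls by about $\sqrt\kappa$. The authors point out that their theory does not cover these runs.

What does this adjustment cost in the worst case? One might expect divergence, or else a loss that grows gradually with $\kappa$. Neither occurs. For bounded width, and up to logarithmic factors, we obtain the following picture.

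| Factor | Iteration number | Reference |
|---|---|---|
| $\kappa=1$ | at most $\delta^{-1}$ | [BB] |
| $1<\kappa\le4/3$ | at most $\delta^{-3/2}$ | Theorem 3.1 |
| fixed $\kappa>4/3$ | at most $\delta^{-2}$, attained as $\delta\to0$ | Theorems 3.1 and 4.1 |

Every factor tested in [BB] therefore forfeits, in the worst case, the entire gain in $\delta$ over [AK07]. The lower bound is our main result. It concerns the true error of the primal output at every iteration, so a better stopping test would not help. We do not know whether the exponent $3/2$ in the middle row is attained.

The bound $\delta^{-2}$ is the least surprising part. As $\kappa\to\infty$, the scheme becomes a conditional gradient method of the kind analyzed by Lan [Lan13] and Nesterov [Nes18], and our proof interpolates between that case and [Nes05]. An underestimated constant can also be treated as an inexact oracle [DGN14], which gives an error bound that eventually grows with the iteration number. Schemes that estimate the constant as they run, such as [BB12], are not affected by our lower bound.

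The number $4/3$ is known as the stability limit of Nesterov's method on quadratics when the momentum tends to one; see, e.g., [CKL+21]. It also appears in the Euclidean Chambolle–Pock method [BUG23]. Instability alone does not give our result, because the resulting oscillation saturates and is averaged out. Our instance switches this oscillation on and off, and converts the small effect of each cycle into a lasting error. The construction draws on the saturation of unstable oscillations [DNL23], on delayed period doubling [Bae91], and on the classical tridiagonal worst-case function [Nes04]. We know of no earlier lower bound of this kind for smoothing techniques.

Section 2 describes the adjusted scheme, and Section 3 proves the upper bounds. We construct the hard instances in Section 4 and analyze them in Section 5.

## 2 Smoothing techniques with an adjusted constant

### 2.1 The generic model

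We recall the setting of [BB]. Let $m,n\ge2$, and consider

$$\max\{\langle C,X\rangle:\ \langle A_j,X\rangle\le1\ (j=1,\dots,m),\ X\succeq0\}\tag{2.1}$$

with symmetric $n\times n$ data. We assume that $C=RR^T\succ0$ and that $\sum_j\bar y_jA_j\succeq C$ for a given $\bar y\ge0$. Put

$$B_j:=R^{-1}A_jR^{-T},\quad B(u):=\sum_ju_jB_j,\quad \Phi(X):=\max_j\langle B_j,X\rangle,\quad\rho:=\max_j\|B_j\|_\infty,$$

where $\|\cdot\|_\infty$ is the spectral norm. The optimal value of (2.1) is $1/v^*$, where $v^*$ is the value of the *generic model*:

$$v^*=\min\{\Phi(X):X\succeq0,\ \mathrm{Tr}X=1\}=\max_{u\in\Delta_m}\lambda_{\min}(B(u)).$$

Here $\Delta_m$ is the standard simplex, and $1/\|\bar y\|_1\le v^*\le\rho$. We call $\rho\|\bar y\|_1$ the *width*.

A matrix $X\succeq0$ of trace one yields a feasible point of (2.1) with value $1/\Phi(X)$. This point has relative accuracy $\delta\in(0,1)$ if and only if

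$$\Phi(X)-v^*\le\delta\,\Phi(X).\tag{2.2}$$

As in [BB], we set $\varepsilon:=\delta/\|\bar y\|_1$, $\mu:=\varepsilon/(2\ln n)$, $L_\mu:=\rho^2/\mu$, and

$$f(u):=\mu\ln\Big(\frac1n\mathrm{Tr}\,e^{-B(u)/\mu}\Big),\qquad X(u):=\frac{e^{-B(u)/\mu}}{\mathrm{Tr}\,e^{-B(u)/\mu}}.$$

Then $[\nabla f(u)]_j=-\langle B_j,X(u)\rangle$ and $0\le h^T\nabla^2f(u)h\le L_\mu\|h\|_1^2$; see [Nes07]. Moreover,

$$-\lambda_{\min}(B(u))-\mu\ln n\le f(u)\le-\langle B(u),X(u)\rangle.\tag{2.3}$$

**Lemma 2.1** *The third derivative of $f$ is bounded by $6\rho^3/\mu^2$ with respect to the 1-norm.*

**Proof**
By Duhamel's formula and Hölder's inequality, the derivative of $G\mapsto\mathrm{Tr}\,e^G$ in directions $H_1,\dots,H_r$ has absolute value at most $\mathrm{Tr}\,e^G\prod_i\|H_i\|_\infty$. The third derivative of its logarithm is thus bounded by $(1+3+2)\prod_i\|H_i\|_\infty$. It remains to use $\|B(h)\|_\infty\le\rho\|h\|_1$. ■

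### 2.2 The adjusted scheme

Let $a_k:=(k+1)/2$, $W_k:=\sum_{i=0}^ka_i=(k+1)(k+2)/4$, and $\tau_k:=a_k/W_k=2/(k+2)$.

**Algorithm 2.1** Fast gradient scheme with adjustment $\kappa\ge1$

Set $L:=L_\mu/\kappa$ and $y_{-1}=z_{-1}:=(1/m,\dots,1/m)$. For $k\ge0$:

1. Set $x_k:=\tau_kz_{k-1}+(1-\tau_k)y_{k-1}$.
2. Let $z_k\in\Delta_m$ have components proportional to $z_{k-1,j}\exp\big(a_k\langle B_j,X(x_k)\rangle/L\big)$.
3. Set $y_k:=\tau_kz_k+(1-\tau_k)y_{k-1}$ and $\bar X_k:=W_k^{-1}\sum_{i=0}^ka_iX(x_i)$.
4. Stop if $\mathrm{gap}_k:=\Phi(\bar X_k)-\lambda_{\min}(B(y_k))\le\delta\,\Phi(\bar X_k)$.

This is Algorithm 2.1 of [BB] with their stopping test (6.1), written out for the entropy prox-function, for which its two prox-steps return the same point. Step 5 of their algorithm is printed with the averaging coefficient in front of the gradient. We use the weight $a_k$, which the convergence proof requires. The stopping test implies (2.2).

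## 3 Upper bounds

### 3.1 An estimate of the duality gap

We write $D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$, and $\mathrm{KL}$ for the Kullback–Leibler divergence. Define $E_{-1}:=0$ and

$$E_k-E_{k-1}:=W_kD_f(y_k,x_k)-W_{k-1}D_f(y_{k-1},x_k)-L\,\mathrm{KL}(z_k\|z_{k-1}).\tag{3.1}$$

**Lemma 3.1** *For every $k\ge0$, we have $\mathrm{gap}_k\le\varepsilon/2+(L\ln m+E_k)/W_k$.*

**Proof**
Let $f_i$ be the linearization of $f$ at $x_i$, and let

$$\psi_k(u):=L\,\mathrm{KL}(u\|z_{-1})+\sum_{i=0}^ka_if_i(u).$$

On $\Delta_m$, we have $\psi_k(u)=\psi_k(z_k)+L\,\mathrm{KL}(u\|z_k)$. Hence

$$\psi_k(z_k)=\psi_{k-1}(z_{k-1})+L\,\mathrm{KL}(z_k\|z_{k-1})+a_kf_k(z_k).$$

Since $a_kf_k(z_k)=W_kf_k(y_k)-W_{k-1}f_k(y_{k-1})$, this gives $E_k=W_kf(y_k)-\psi_k(z_k)$.

By (2.3), $f_i(u)\le-\langle B(u),X(x_i)\rangle$. Evaluating $\psi_k$ at the best vertex yields $\psi_k(z_k)\le L\ln m-W_k\Phi(\bar X_k)$. We conclude with the left inequality of (2.3) at $y_k$. ■

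### 3.2 Iteration number

The usual analysis discards the middle term of (3.1). Keeping it produces the constant $4/3$.

**Theorem 3.1** *Let $\Omega:=\rho\|\bar y\|_1/\delta$. For every $\kappa\ge1$, Algorithm 2.1 stops after*

$$\mathcal O\big(\Omega\sqrt{\ln m\ln n}+\Omega^2\ln n\big)$$

*iterations. If $\kappa\le4/3$, it stops after*

$$\mathcal O\big(\Omega\sqrt{\ln m\ln n}+\Omega^{3/2}\ln n\,\sqrt{\ln(2\Omega\ln n)}\big)$$

*iterations. The implied constants are absolute.*

**Proof**
As $\Phi(\bar X_k)\ge1/\|\bar y\|_1$, the scheme stops once $L\ln m+E_k\le\varepsilon W_k/2$. Note that $L_\mu=2\varepsilon\Omega^2\ln n$.

Put $d_k:=z_k-z_{k-1}$. Then $y_k-x_k=\tau_kd_k$ and $W_k\tau_k^2\le1$. The first term of (3.1) is thus at most $2L_\mu$. This gives $E_k\le2L_\mu(k+1)$ and the first bound.

Now let $\kappa\le4/3$. Put $h_k:=z_k-y_k$, $\|h\|_{(k)}^2:=h^T\nabla^2f(x_k)h$, and $K:=\rho^3/\mu^2\ge L_\mu$. For $k\ge1$,

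$$x_k-y_{k-1}=\tau_kh_{k-1},\qquad\|d_k-h_k+h_{k-1}\|_1\le2\tau_k,\qquad\|x_{k+1}-x_k\|_1\le4\tau_k.$$

Also, $W_{k-1}\tau_k^2=1-\mathcal O(\tau_k)$. By Lemma 2.1, the following inequalities hold up to additive errors $\mathcal O(K\tau_k)$:

$$W_kD_f(y_k,x_k)\le\tfrac12\|d_k\|_{(k)}^2,\qquad W_{k-1}D_f(y_{k-1},x_k)\ge\tfrac12\|h_{k-1}\|_{(k)}^2,$$

$$\tfrac18\|d_k\|_{(k)}^2\le\tfrac14\|h_k\|_{(k+1)}^2+\tfrac14\|h_{k-1}\|_{(k)}^2.$$

Together with Pinsker's inequality, they give

$$E_k-E_{k-1}\le\Big(\tfrac38L_\mu-\tfrac12L\Big)\|d_k\|_1^2+\tfrac14\|h_k\|_{(k+1)}^2-\tfrac14\|h_{k-1}\|_{(k)}^2+\mathcal O(K\tau_k).$$

The first term is nonpositive, and the next two telescope. Thus $E_k=\mathcal O(K\ln(k+2))$. Since $K=4\varepsilon\Omega^3\ln^2n$, the second bound follows. ■

## 4 A family of hard instances

**Theorem 4.1** *Fix $\kappa>4/3$, and write $\Lambda:=\ln(1/\delta)$. For all sufficiently small $\delta$, there is an instance of (2.1) with*

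$$C=\mathbb I_n,\qquad n\le\delta^{-2},\qquad\ln m=\mathcal O(\Lambda^{24}),\qquad\rho\|\bar y\|_1=\mathcal O(1),$$

*on which no iterate $\bar X_k$ with $k\le\delta^{-2}\Lambda^{-32}$ satisfies (2.2). The constants, and the required smallness of $\delta$, depend only on $\kappa$.*

With $\kappa=1$, the same instance is solved in $\mathcal O(\delta^{-1}\Lambda^{13})$ iterations [BB, Theorem 5.1]. We have not optimized the powers of $\Lambda$. The theorem is asymptotic and does not conflict with the experiments of [BB].

The idea is as follows. The constraints form a chain of blocks, and the mass of $z_k$ travels slowly along it. Each block left behind contributes to the error and exerts a friction on this motion. In addition, the mass oscillates rapidly inside the current block. The oscillation is unstable in odd blocks and stable in even ones. It is present when the mass leaves an odd block, but has died out when the mass enters the next odd block. This asymmetry compensates the friction.

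### 4.1 Construction

Fix a small rational $\eta>0$ such that $c:=\sqrt{4(1+\eta)/(3\kappa)}<1$, and let $\alpha:=2\eta^2/3$. From now on, the constants in $\mathcal O(\eta^r)$ are absolute, while other constants may depend on $\kappa$ and $\eta$. The symbol $o(\cdot)$ refers to $\delta\to0$ and is uniform in all indices. Set

$$\Gamma:=\Lambda^8,\quad J:=\Gamma^2,\quad\omega:=\Gamma^{-3/4},\quad\theta:=\delta\Gamma^5,\quad M:=\lfloor\delta^{-2}\Gamma^{-7}\rfloor,\quad N:=\lfloor\delta^{-2}\Gamma^{-4}\rfloor.$$

Define the matrix $H\succeq0$, indexed by $0,\dots,M$, through

$$p^THp=\Gamma p_0^2+\sum_{j=1}^{M-2}(J+j)\big[\Gamma(p_j-p_{j+1})^2+\alpha p_j^2\big].\tag{4.1}$$

Choose $b_0,\dots,b_M\in\mathbb R^{M+1}$ with $\langle b_i,b_j\rangle=800\,\theta\delta H_{ij}/\alpha$. Then $b_M=0$ and $\|b_j\|_2^2=\mathcal O(1/\Gamma)$. For $\iota\in\{1,0,-1\}$, let

$$K_j:=\begin{pmatrix}1&b_j^T\\b_j&(1+\theta)\mathbb I\end{pmatrix},\qquad v:=\frac{1-c}{\max_j\|K_j\|_\infty},\qquad B_{j,\iota}:=vK_j\otimes\mathbb I_2+\iota c\,\mathbb I\otimes\begin{pmatrix}1&0\\0&-1\end{pmatrix}.$$

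Thus $n=2M+4$, and $\|K_j-\mathbb I\|_\infty=o(1)$.

*Block $j$* consists of copies of $B_{j,1},B_{j,0},B_{j,-1}$. Their numbers are determined by the following parameters.

| | $j=0$ | $j=1$ | even $j\ge2$ | odd $j\ge3$ |
|---|---|---|---|---|
| $\eta_j$ | $0$ | $\eta$ | $-\eta/20$ | $\eta$ |
| $\pi_j$ | $2\Gamma(J+1)$ | $2\Gamma$ | $3\eta^2/8$ | $0$ |

Let $\nu_j:=(1+\eta_j)/(1+\eta)$ and $t_{-1}:=\ln(1+1/\lceil\delta^{-3}\rceil)$. The three numbers of copies are

$$\lceil e^{\pi_j}/\delta\rceil\cdot\big(\nu_je^{t_{-1}}/2,\ 1-\nu_j,\ \nu_je^{-t_{-1}}/2\big),$$

multiplied by a denominator of size $\mathcal O(\delta^{-6})$ common to all blocks. Hence $\ln m=\mathcal O(\Gamma J)=\mathcal O(\Lambda^{24})$. These matrices are the constraints of (2.1), with $C=\mathbb I_n$.

By the choice of $v$, we have $\rho=1$. The average of $B_{M,1}$ and $B_{M,-1}$ dominates $v\mathbb I$, which provides $\bar y$ with $\|\bar y\|_1=1/v$. If $e_0$ is the first basis vector, then $e_0e_0^T\otimes\mathbb I_2/2$ has scalar product $v$ with every constraint. Therefore $v^*=v$, $\varepsilon=\delta v$, and the width is $1/v=\mathcal O(1)$.

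### 4.2 The scheme on these instances

For $u\in\Delta_m$, let $u[j]$ be its mass on block $j$, and put $\hat u:=(u[0],\dots,u[M])$ and $b(u):=\sum_ju[j]b_j$. Let $\xi(u)$ be its mass on $\iota=1$ minus its mass on $\iota=-1$.

**Lemma 4.1** *Suppose that $\hat u^TH\hat u=\mathcal O(\Gamma)$. There are numbers $\chi=1+\mathcal O(\Gamma^{-4})$ and $e\ge(400\delta v/\alpha)\,\hat u^TH\hat u$ such that, for all $j$ and $\iota$,*

$$\langle B_{j,\iota},X(u)\rangle=v+e-\chi\,\frac{1600\delta v}{\alpha}(H\hat u)_j-\iota c\tanh\frac{c\,\xi(u)}\mu.$$

**Proof**
The matrix $X(u)$ is a tensor product, and its second factor gives the last term. Its first factor $X'$ is proportional to $\exp(-v\sum_ju[j]K_j/\mu)$.

Write $b=b(u)$, so that $\|b\|_2^2/\theta^2=\mathcal O(\Gamma^{-4})$. The eigenvalues of $\sum_ju[j]K_j$ are $1+\theta/2\pm\sqrt{\theta^2/4+\|b\|_2^2}$ and $1+\theta$. The smallest one is separated from the others by at least $\theta$. As $v\theta/\mu=2\Gamma^5\ln n$, its eigenvector has weight $1-\mathcal O(e^{-\Gamma})$ in $X'$. This eigenvector is $(\cos\phi,-\sin\phi\;b/\|b\|_2)$, where $\tan2\phi=2\|b\|_2/\theta$.

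It follows that the first column of $X'$, below the diagonal, equals $-\chi b/\theta$ with $\chi=1+\mathcal O(\Gamma^{-4})$. Also, $1-X'_{00}\ge\|b\|_2^2/(2\theta^2)$. The claim follows with $e:=v\theta(1-X'_{00})$. ■

We rescale time and mass by setting

$$P:=\frac{\alpha L}{1600\delta v}=\Theta(\Lambda\delta^{-2}),\qquad s_k:=\frac{W_k}P,\qquad\Delta_k:=\frac{a_k}P,\qquad p_k:=s_k\hat x_k.$$

Only steps $k\le2N$ are considered. For these, $\Delta_k=o(\Gamma^{-4})$ and $s_k=o(M)$. Moreover,

$$p_{k,j}=\sum_{i<k}\Delta_iz_i[j]+\Delta_kz_{k-1}[j],\qquad\sum_jp_{k,j}=s_k.\tag{4.6}$$

As long as Lemma 4.1 applies, the masses of $z_k$ on the three parts of block $j$ are proportional to

$$e^{w_{k,j}}\big(\nu_je^{t_k}/2,\ 1-\nu_j,\ \nu_je^{-t_k}/2\big).$$

The *levels* $w_{k,j}$ start from $w_{-1,j}=\pi_j+\mathcal O(\delta)$. The levels and the *amplitude* $t_k$ satisfy

$$w_{k,j}=w_{k-1,j}-\chi_k\Delta_k\frac{(Hp_k)_j}{s_k},\qquad t_k=t_{k-1}-\frac{a_kc}L\tanh\frac{c\,\xi(x_k)}\mu.\tag{4.7}$$

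In particular, $z_k[j]$ is proportional to $e^{w_{k,j}}Z_j(t_k)$, where $Z_j(t):=1-\nu_j+\nu_j\cosh t$. The ratios $Z_i(t)/Z_j(t)$ are bounded uniformly in $t$.

## 5 Analysis of the hard instances

### 5.1 The induction

We define the times at which the mass passes from one block to the next. Let $T_0:=2J$, $S_{-1}:=0$, and

$$S_j:=\sum_{k\ge0:\ s_k\le T_j+\omega}\Delta_k\big(z_k[0]+\dots+z_k[j]\big),\qquad\ell_j:=S_j-S_{j-1}.$$

Set $T_1:=S_0+2$ and $T_{j+1}:=S_j+\ell_j$ for $j\ge1$. For $j\ge1$, let $\varphi_j:=(J+j)/S_{j-1}$ and $Q_j:=\varphi_j\ell_j^2$. For $j\ge2$, define $G_j$ by

$$\Gamma(Q_j-Q_{j-1})=G_j-\alpha Q_{j-1}/2.\tag{5.1}$$

*Window $j$* consists of the steps with $|s_k-T_j|\le\omega$. *Tenure $j$* consists of the steps between windows $j-1$ and $j$; tenure $0$ starts at $k=-1$. A set of blocks *carries* step $k$ if all other blocks have total mass at most $e^{-\Lambda^{3/2}}$ in $z_k$. A quantity is *negligible* if it is smaller than every fixed power of $\delta$.

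**Proposition 5.1** *The following statements hold for every $j$ with $T_j\le s_N+10$.*

*(a) Block $j$ carries tenure $j$, and blocks $j,j+1$ together carry window $j$. At the first step with $s_k\ge T_j$, we have $|w_{k,j+1}-w_{k,j}|\le\Lambda$. At the last step of window $j$, we have $w_{k,i}\le\Gamma/4$ for all $i<j$.*

*(b) If $j\ge2$, then $0.55\,\alpha\le G_j\le1.85\,\alpha$.*

The proof is by induction on $j$, through Lemmas 5.1 and 5.2. We first record what (a) and (b) imply for the indices at which they are already known.

By (a), $S_i=T_i+\mathcal O(\omega)$. Thus $Q_1=2+o(1)$, and $\ell_i-\ell_{i-1}=\mathcal O(\omega)$ for $i\ge2$. By (5.1) and (b), $Q_i$ is a convex combination of $Q_{i-1}$ and a number in $[1.1,3.7]$. A simple induction gives, for $i\ge1$,

$$1\le Q_i\le4,\qquad J+i\le S_{i-1}\le4(J+i),\qquad1\le\ell_i\le4.\tag{5.2}$$

Since $\varphi_i-\varphi_{i-1}=\mathcal O(1/J)$, equation (5.1) yields, for $i\ge2$,

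$$\Gamma(\ell_i-\ell_{i-1})=\frac{G_i-\alpha Q_{i-1}/2}{2\varphi_i\ell_i}+o(1).\tag{5.3}$$

### 5.2 Motion along the chain

Let $F(Y):=1/(1+e^Y)$. For $j\ge2$ and $k$ in window $j$, define

$$V:=2\Gamma\varphi_j\ell_{j-1},\qquad C_j:=\pi_{j+1}-\pi_j+\alpha Q_{j-1}/2,$$

$$Y_k:=V(s_k-T_j)+C_j,\qquad\beta_k:=\ln\frac{Z_j(t_k)}{Z_{j+1}(t_k)}.$$

**Lemma 5.1** *If (a) and (b) hold for all indices smaller than $j$, then (a) holds for $j$. If moreover $j\ge2$, then $z_k[j]=F(Y_k-\beta_k)+o(1)$ in window $j$, and*

$$G_j=\pi_j-\pi_{j+1}+g_j+o(1),\qquad g_j:=\sum_{k\in\text{window }j}V\Delta_k\big[F(Y_k-\beta_k)-F(Y_k)\big].\tag{5.4}$$

**Proof**
We proceed step by step through tenure $j$ and window $j$, assuming that all earlier steps are carried as claimed. Step $k=-1$ is carried by block $0$, by the choice of the $\pi_i$.

By (4.6), $p_{k,i}$ is approximated by the following function of $s=s_k$:

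$$\min\{(s-S_{i-1})_+,\ell_i\}\ \ (i<j),\qquad(s-S_{j-1})_+\ \ (i=j),\qquad0\ \ (i>j).\tag{5.5}$$

The error is negligible before window $i-1$. It is $\mathcal O(\omega)$ in windows $i-1$ and $i$, and $\mathcal O(\Gamma^{-4})$ otherwise. In particular, (4.1) and (5.2) give $\hat x_k^TH\hat x_k=\mathcal O(\Gamma)$, so (4.7) applies.

Consider a time interval of length $\mathcal O(1)$ after window $0$ has begun, and the blocks adjacent to the current one. In (4.7), we may replace $p_k$ by (5.5), the ratios $(J+i)/s_k$ by $\varphi_j$, the factor $\chi_k$ by $1$, and the sum by an integral. This changes a level by only

$$\mathcal O\big(\Gamma(\omega^2+J^{-1}+\Gamma^{-4})\big)=o(1).$$

We now compute all levels, omitting the index $k$.

*Future blocks.* For $i\ge j+2$, we have $w_i=\pi_i+o(1)=\mathcal O(1)$.

*Past blocks.* Let $2\le i\le j-2$. After window $i+1$, equations (4.1), (5.3), and (5.5) give

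$$-\frac{(Hp_k)_i}{J+i}=\Gamma(\ell_{i+1}-2\ell_i+\ell_{i-1})-\alpha\ell_i+o(1)=\frac{G_{i+1}-G_i-2\alpha Q_i}{2\varphi_i\ell_i}+o(1).$$

This is negative, because $G_{i+1}-G_i\le1.3\alpha$ and $Q_i\ge1$. For $i=1$, the numerator is instead $G_2-5\alpha Q_1/2<0$. The level $w_0$ never increases. Hence all blocks $i\le j-2$ stay at level at most $\Gamma/4$.

*The case $j=0$.* Here $w_0=\pi_0-\Gamma s+o(1)$, since $\Gamma J\cdot\Gamma^{-4}=o(1)$, and $w_1=2\Gamma+o(1)$. Thus $w_1-w_0=\Gamma(s-T_0)+o(1)$.

*The case $j=1$.* Put $\sigma:=s-S_0$. As $\varphi_1=1/2+\mathcal O(1/J)$,

$$w_1=2\Gamma-\Gamma\sigma^2/4+\mathcal O(1),\qquad w_2=\Gamma\sigma^2/4+\mathcal O(1).$$

Hence $w_2-w_1=\frac\Gamma2(\sigma+2)(s-T_1)+\mathcal O(1)$. The slope of $w_1-w_0$ with respect to $s$ is $\Gamma(1-\sigma/2+o(1))$.

*The case $j\ge2$.* Put $\sigma:=s-S_{j-1}$, $\ell:=\ell_{j-1}$, and $\varphi:=\varphi_j$. Then

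$$w_j=\pi_j+\varphi\Gamma\big(\ell^2/2+\ell\sigma-\sigma^2\big)-\varphi\alpha\sigma^2/2+o(1),$$

$$w_{j+1}=\pi_{j+1}+\varphi\Gamma\sigma^2/2+o(1).$$

Since $\sigma-\ell=s-T_j$, we obtain

$$w_{j+1}-w_j=\pi_{j+1}-\pi_j+\frac{\varphi\Gamma}2(3\sigma+\ell)(s-T_j)+\frac{\varphi\alpha\sigma^2}2+o(1).\tag{5.6}$$

The slope of $w_{j-1}$ is $-\varphi\Gamma(\ell-\sigma+o(1))$. The slope of $w_j-w_{j-1}$ is therefore $\varphi\Gamma(2\ell-3\sigma+o(1))$.

*Conclusion of (a).* By (5.2), $\varphi\ell\ge1/2-o(1)$ and $\varphi\ell^2\ge1-o(1)$. In every case, the above formulas show that:

- $w_j\ge\Gamma/3$ throughout tenure $j$ and window $j$;
- $w_{j+1}-w_j\le-\Gamma\omega/5$ in the tenure, and $w_{j+1}-w_j=\mathcal O(1)$ at the first step with $s\ge T_j$;
- if $j\ge1$, then $w_j-w_{j-1}\ge\Gamma(s-T_{j-1})/5-2\Lambda$, and $w_{j-1}=o(\Gamma)$ at the end of the window.

As $\Gamma\omega=\Lambda^2$, the blocks that are not supposed to carry step $k$ have total mass $\mathcal O(Me^{-\Lambda^2/6})\le e^{-\Lambda^{3/2}}$. This completes the step and proves (a).

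*Proof of (5.4).* In window $j\ge2$, equation (5.6) reads $w_{j+1}-w_j=Y_k+o(1)$. Up to a negligible error, $z_k[j]=F(Y_k-\beta_k+o(1))$. The numbers $\beta_k$ are bounded, $V\Delta_k=o(1)$, and $F'$ is integrable. Hence

$$V(S_j-T_j)=-V\omega+\int_{C_j-V\omega}^{C_j+V\omega}F(Y)\,dY+g_j+o(1)=-C_j+g_j+o(1).$$

Finally, $S_j-T_j=\ell_j-\ell_{j-1}=\mathcal O(\omega)$ gives $\Gamma(Q_j-Q_{j-1})=V(S_j-T_j)+o(1)$. Comparing with (5.1) yields (5.4). ■

### 5.3 The oscillation

**Lemma 5.2** *Let $j\ge2$. If (a) holds up to index $j$ and (b) holds up to index $j-1$, then (b) holds for $j$.*

**Proof**
Put $\zeta_k:=\xi(z_k)=\sum_iz_k[i]\,\nu_i\sinh t_k/Z_i(t_k)$, and

$$\gamma_k:=\frac{\kappa c^2\zeta_k}{t_k},\qquad q_k:=\frac{\kappa c^2}{a_{k+1}}\sum_{i=0}^ka_i\zeta_i,\qquad r_k:=\frac{k+2}{k+3},\qquad U_k:=\frac{2|t_k|+3|q_k|}4.$$

Since $1/(\mu L)=\kappa$, the second equation of (4.7) becomes, for $k\ge-1$,

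$$t_{k+1}=t_k-\lambda_k(q_k+\gamma_kt_k),\qquad q_{k+1}=r_k(q_k+\gamma_{k+1}t_{k+1}).\tag{5.7}$$

Here $\lambda_k:=r_k\tanh(\vartheta_k)/\vartheta_k$ and $\vartheta_k:=c\,\xi(x_{k+1})/\mu=\mathcal O\big(U_k/((k+2)\mu)\big)$. Quotients at zero are defined by continuity.

Let $\bar\eta_k:=\sum_iz_k[i]\eta_i\in[-\eta/20,\eta]$. A Taylor expansion gives

$$\gamma_k=\tfrac43\big(1+\bar\eta_k-t_k^2/3\big)+\mathcal O(\eta^2)\qquad\text{if }t_k^2\le4\eta.\tag{5.8}$$

Suppose that $t_k$ and $q_k$ have the same sign, and that $\lambda_k\gamma_k$ and $\lambda_k\gamma_{k+1}$ exceed one. Then both signs change in (5.7), and

$$\begin{pmatrix}|t_{k+1}|\\|q_{k+1}|\end{pmatrix}=\begin{pmatrix}\lambda_k\gamma_k-1&\lambda_k\\r_k\gamma_{k+1}(\lambda_k\gamma_k-1)&r_k(\lambda_k\gamma_{k+1}-1)\end{pmatrix}\begin{pmatrix}|t_k|\\|q_k|\end{pmatrix}.\tag{5.9}$$

For $\lambda_k=r_k=1$ and $\gamma_k=\gamma_{k+1}=4/3$, this matrix is

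$$\mathcal M:=\begin{pmatrix}1/3&1\\4/9&1/3\end{pmatrix}.$$

It preserves $U$. The map that it induces on $\ln|q/t|$ has fixed point $\ln(2/3)$ and Lipschitz constant $1/3$.

*Step 1: tenure 0.* While $U_k\le\delta^{5/2}$, we have $\gamma_k=4/3+\mathcal O(\delta^{5/2})$ and $\lambda_k=r_k(1+\mathcal O(\delta^{5/2}))$. Four applications of (5.7), starting from $q_{-1}=0$, give

$$(t_3,q_3)=\frac{t_{-1}}{405}\Big(1+o(1),\ \frac{16}{15}+o(1)\Big).$$

For $k\ge3$, we have $\frac43r_k\ge10/9$, so (5.9) applies. Its entries lie between $e^{-\mathcal O(1/k)}$ and $1+\mathcal O(\delta^{5/2})$ times those of $\mathcal M$. As $k\le\delta^{-2}$, the amplitude remains $\mathcal O(\delta^3)$. At the end of the tenure,

$$\ln U_k\ge-\mathcal O(\Lambda),\qquad|q_k/t_k|=2/3+o(1).$$

*Step 2: a scalar recursion.* From then on, $W_k\ge JP$ and $P\mu^2=\Theta(1/\Lambda)$, so $k\mu\to\infty$. Thus $\lambda_k$ and $r_k$ are $1-o(1)$ while $U_k$ is bounded.

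We claim that $U_k^2\le3\eta+\mathcal O(\eta^2)$ and $|q_k/t_k|=2/3+\mathcal O(\eta)$ persist. Under these bounds, the entries of (5.9) are within a factor $1+\mathcal O(\eta)$ of those of $\mathcal M$. The contraction then preserves the second bound, and $|t_k|$ and $|t_{k+1}|$ are both $U_k(1+\mathcal O(\eta))$. Expanding (5.9) and using (5.8), we get

$$\begin{aligned}\ln\frac{U_{k+1}}{U_k}&=\tfrac32\big(\gamma_k-\tfrac43\big)+\tfrac34\big(\gamma_{k+1}-\tfrac43\big)+\mathcal O(\eta^2)\\&=2\bar\eta_k+\bar\eta_{k+1}-U_k^2+\mathcal O(\eta^2).\end{aligned}\tag{5.10}$$

One step changes $U_k^2$ by $\mathcal O(\eta^2)$, and $U_k$ decreases whenever $U_k^2$ exceeds $3\eta$ by a large enough multiple of $\eta^2$. This preserves the first bound.

*Step 3: decay and recovery.* Let $n_i$ be the number of steps in tenure $i\ge1$. Then $n_i\ge\Gamma^4$ and $n_{i+1}=(1+o(1))n_i$. The adjacent windows have $o(n_i)$ steps.

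In an even tenure $i\ge2$, equation (5.10) shows that $\ln U$ drops by at least $\eta/10$ per step. The following window is too short to undo this. Hence $U_k=o(1)$ throughout window $i$.

On the other hand, any step with $U_k^2\le\eta/20$ lowers $\ln U$ by at most $\eta/4$. Suppose that $U^2\ge2\eta$ at the end of the odd tenure $i-1$. At the start of tenure $i+1$, we then have

$$\ln U\ge-(\eta/4+o(1))\,n_{i+1}.$$

By Step 1, this bound also holds at the start of tenure 1, with $n_1$ in place of $n_{i+1}$.

In an odd tenure, $\ln U$ gains at least $\eta$ per step while $U^2\le\eta$. It gains at least $\eta^2$ per step until $U^2\ge3\eta-\mathcal O(\eta^2)$, and a bound of this form then persists. By induction, every odd tenure ends with $U^2\ge3\eta-\mathcal O(\eta^2)$.

*Step 4: the gain.* If $j$ is even, then $\beta_k=o(1)$ in window $j$. Hence $g_j=o(1)$, and $G_j=3\eta^2/8+o(1)$ by (5.4).

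Let $j$ be odd. In window $j$,

$$\beta_k=\tfrac{21}{40}\eta\,U_k^2+\mathcal O(\eta^3)=\mathcal O(\eta^2).$$

By Lemma 5.1, $\bar\eta_k=\hat\eta_k+\mathcal O(\eta^2)$, where

$$\hat\eta_k:=-\frac{\eta}{20}+\frac{21\eta}{20}F(Y_k).$$

This sequence decreases, in steps of size $o(1)$. By (5.10), $U_k$ does not decrease when $U_k^2$ is below $3\hat\eta_k$ by a large enough multiple of $\eta^2$. Together with Steps 2 and 3, this gives

$$3(\hat\eta_k)_+-\mathcal O(\eta^2)\le U_k^2\le3\eta+\mathcal O(\eta^2)$$

throughout the window.

Now $F(Y_k-\beta_k)-F(Y_k)=|F'(Y_k)|\big(\beta_k+\mathcal O(\eta^4)\big)$. The sum defining $g_j$ is therefore a Riemann sum in the variable $F(Y)\in(0,1)$. Up to $\mathcal O(\eta^3)$,

$$\frac34\eta^2=\frac{63}{40}\eta\int_0^1\Big(\frac{21\eta}{20}r-\frac\eta{20}\Big)_+dr\ \le\ g_j\ \le\ \frac{63}{40}\eta^2.$$

Here $G_j=g_j-3\eta^2/8+o(1)$. For both parities, we conclude that

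$$\frac9{16}-\mathcal O(\eta)\le\frac{G_j}\alpha\le\frac95+\mathcal O(\eta).$$

This proves (b) when $\eta$ is small enough. ■

Lemmas 5.1 and 5.2 establish Proposition 5.1.

### 5.4 The error of the primal iterate

**Proof of Theorem 4.1**
Let $0\le k\le N$, and let $k$ belong to tenure $j$ or window $j$. By (5.2), $s_k\le4(J+j)+5$.

If $j\le J$, then $x_k[0]\ge1/5$, and so $\hat x_k^TH\hat x_k\ge\Gamma/25$. If $j>J$, then $s_k\le9j$, and the blocks left behind give

$$\hat x_k^TH\hat x_k\ge\frac\alpha{81j^2}\sum_{i=1}^{j-1}(J+i)\,(1-o(1))\ge\frac\alpha{200}.$$

In both cases, the number $e$ in Lemma 4.1 is at least $2\delta v$. Since the last row of $H$ vanishes,

$$\tfrac12\langle B_{M,1}+B_{M,-1},X(x_k)\rangle\ge(1+2\delta)v.$$

Averaging over the iterations gives $\Phi(\bar X_k)\ge(1+2\delta)v^*$ for all $k\le N$. For $\delta<1/2$, this contradicts (2.2). As $N=\lfloor\delta^{-2}\Lambda^{-32}\rfloor$, the proof is complete. ■
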